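# Certificate Complexity: The Cost of Accountability in Every Tabular MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy certificate tells the user, before an episode starts, how far from optimal the next policy can be. Known algorithms issue certificates that sum to order $\sqrt T$ over $T$ episodes, which is optimal in the worst case. We determine how small this sum can be in each individual tabular MDP. Our lower bound holds for every MDP and every $T$, even for algorithms tailored to that MDP. One algorithm matches it up to $\ln\ln T$ and a factor that depends only on the problem size and confidence level.

The optimal growth is always $\sqrt T$, a rational power of $\ln T$, or bounded. With step-dependent dynamics there are exactly five rates: $\sqrt T$, $\ln T$, $(\ln T)^{2/3}$, $(\ln T)^{1/2}$ and $1$. If some transitions are known to be impossible, $(\ln T)^{2/j}$ occurs for every integer $j\ge2$.

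## 1. Introduction

To make reinforcement learning accountable, Dann et al. (2019) proposed that an algorithm announce a bound $\epsilon_k$ on the suboptimality of its policy before each episode $k$. Their IPOC framework scores an algorithm by the size of these certificates. Their algorithm ORLC achieves $\sum_{k\le T}\epsilon_k=\tilde O(\sqrt{SAH^2T})$ up to lower-order terms, which is minimax optimal.

A user, however, faces one environment, and ORLC's certificates shrink no faster than $k^{-1/2}$ in any of them. Regret does not tell us whether this is necessary. In every fixed MDP, regret can be kept bounded with probability $1-\delta$ by treating policies as bandit arms (Abbasi-Yadkori et al., 2011). Any growth of the certificates is therefore the cost of *proving* that the policies are good.

This cost can behave unexpectedly. Suppose the optimal policy never enters a certain state, where two actions are equally good. After $k$ episodes the learner still cannot exclude entering that state with probability $1/k$. If it has visited the state $n$ times, its choice there may be wrong by $1/\sqrt n$. Each visit requires a policy that is known to be bad. The certificates then sum to about
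$$n+\sum_{k\le T}\frac{1}{k\sqrt n},$$
whose minimum over $n$ is of order $(\ln T)^{2/3}$. We show that this calculation is tight, and we solve the corresponding problem for all tabular MDPs.

Our contributions are:

1. We define the *certificate complexity* of an MDP and prove that it lower-bounds the certificates of every valid algorithm at every $T$.
2. We classify its growth, with explicit criteria when the dynamics are step-dependent.
3. We give one algorithm that nearly attains it in all MDPs at all times. We also show that the mistake version of IPOC admits no such algorithm.

## 2. Setting and Notation

**Tabular MDPs.** There are $S$ states, $A\ge2$ actions, a horizon $H$ and a fixed initial state $s_1$. Taking a pair $z=(s,a)$ reveals a reward and a successor, drawn independently from two unknown distributions. Rewards lie in a known finite set $\mathcal R\subset[0,1]$ containing $0$ and $1$. Successors lie in a known set $\mathcal N(z)$. We write $\mathcal M$ for the class of all such MDPs. Two cases matter most.

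- In the *stationary class*, $\mathcal N(z)$ contains all states, as in Dann et al.
- In the *layered class*, the states form $H$ layers, the first being $\{s_1\}$, and $\mathcal N(z)$ is the next layer. The last layer has the single successor $s_1$. This is the usual model with step-dependent dynamics.

An *entry* $e$ is a pair together with one possible reward or successor. We identify an MDP with its vector $p=(p_e)$ of probabilities, which has $D\le SA(S+|\mathcal R|)$ entries. When $e$ and $z$ appear together, $z$ is the pair of $e$.

**Return and optimality gap.** Let $\Pi$ be the set of $K=A^{SH}$ deterministic time-dependent policies. In an MDP $M'$, policy $\pi$ has return $\rho_{M'}(\pi)$ and gap $\Delta_{M'}(\pi)=\rho^\star_{M'}-\rho_{M'}(\pi)$. The true MDP is $M$. The expected number of visits of $\pi$ to $z$ in $M$ is $w^\pi(z)$.

**Valid certificates.** Before episode $k$, a possibly randomized algorithm outputs $\pi_k\in\Pi$ and $\epsilon_k\ge0$. It is *$\delta$-valid* if in every $M'\in\mathcal M$, with probability at least $1-\delta$, we have $\epsilon_k\ge\Delta_{M'}(\pi_k)$ for all $k$. IPOC also asks for a return interval of length at most $\epsilon_k$, which we treat in Section 3.1.

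## 3. Certificate Complexity

Fix $\eta=10^{-7}D^{-3}$. For a vector $\mathbf n\ge0$ of visit counts, define
$$B(\mathbf n)=\{M'\in\mathcal M:\ n_z(\sqrt{p'_e}-\sqrt{p_e})^2\le\eta\ \text{ for all }e\},\qquad G(\pi,\mathbf n)=\max_{M'\in B(\mathbf n)}\Delta_{M'}(\pi).$$
The set $B(\mathbf n)$ is convex and compact. It consists of MDPs that $\mathbf n$ visits cannot distinguish from $M$.

**Definition 1 (Certificate complexity).** A *schedule* is a piecewise constant map $\sigma:[0,T]\to\Pi$. The certificate complexity of $M$ is the least cost of a schedule,
$$\mathsf C_M(T)=\inf_\sigma\int_0^T G\Big(\sigma_t,\int_0^t w^{\sigma_r}\,dr\Big)dt .$$

**Theorem 1 (Lower bound).** For every $M\in\mathcal M$, every $T\ge1$ and every $\delta$-valid algorithm, with probability at least $1/2$ in $M$,
$$\sum_{k=1}^T\epsilon_k\ \ge\ \frac{\mathsf C_M(T)}{8SA\Lambda}.$$
Here $\Lambda=1$ if $\delta\le1/(5K)$. For any $\delta\le1/10$ one can take $\Lambda=1+4(4DK^2)^H$.

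In particular, every cumulative IPOC bound for $M$ is at least this large. The next results describe how it grows. Constants in $\Theta(\cdot)$ depend on $M$.

**Theorem 2 (Possible rates).** For every $M\in\mathcal M$, the function $\mathsf C_M(T)$ is $\Theta(\sqrt T)$, or $\Theta((\ln T)^\alpha)$ for a rational $\alpha\in(0,1]$, or $\Theta(1)$.

In the layered class, the rate can be read off from the following properties.

- A state or pair is *on-path* if some optimal policy visits it, and *off-path* otherwise. It is *reachable* if some policy visits it.
- A state is *tied* if at least two actions maximize $Q^\star$ there.
- A pair is *noisy* if its reward, or the optimal value of its successor, is not almost surely constant.
- A pair is *contested from $s$* if two policies that are optimal from $s$ visit it with different probabilities when started at $s$.

**Theorem 3 (Five rates).** In the layered class, the order of $\mathsf C_M(T)$ is given by the first row that applies.

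| Property of $M$ | $\mathsf C_M(T)$ |
|---|---|
| A noisy pair is contested from $s_1$ | $\sqrt T$ |
| An on-path state is tied, or some state is unreachable | $\ln T$ |
| A noisy off-path pair is contested from some state | $(\ln T)^{2/3}$ |
| Some state is tied | $(\ln T)^{1/2}$ |
| None of the above | $1$ |

**Proposition 1 (Infinitely many rates).** For every integer $j\ge2$, there are successor sets $\mathcal N$ and an MDP with $\mathsf C_M(T)=\Theta((\ln T)^{2/j})$.

### 3.1 Relation to Return Certificates

Dann et al. require an interval $\mathcal I_k$ containing the return of $\pi_k$, and adopt the convention $|\mathcal I_k|\le\epsilon_k$ to simplify notation. This convention removes all but two of the rates.

**Proposition 2.** Fix $\delta\le1/10$ and require such intervals to be valid jointly with the certificates. In each MDP, the optimal growth of $\sum_{k\le T}\epsilon_k$ is then $\sqrt T$ or $\ln T$, up to a factor $O(\ln\ln T)$. It is $\sqrt T$ whenever some optimal policy visits a pair with a non-constant reward.

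So the convention can raise the cost from bounded to $\sqrt T$. It pays to report the two certificates separately.

## 4. An Algorithm That Matches the Lower Bound

Let $N_z$ be the number of visits to $z$ so far and $\hat p$ the empirical frequencies. Define
$$\iota(n)=2\ln\frac{8D\log_2^2(2n)}{\delta},\qquad \mathcal C_k=\{M'\in\mathcal M:\ N_z(\sqrt{p'_e}-\sqrt{\hat p_e})^2\le\iota(N_z)\ \text{ whenever }N_z\ge1\}.$$
The algorithm gives each pair an account. Each pair proposes the policy that buys the most visits to it per unit of certificate, and spending is kept balanced across the accounts.

> **Algorithm 1: Certificate Balancing.** Set $L(z)=0$ for all pairs. In episode $k$:
>
> 1. Let $\epsilon_k(\pi)=\max_{M'\in\mathcal C_k}\Delta_{M'}(\pi)$. If some policy has $\epsilon_k(\pi)=0$, play it with certificate $0$ and skip the remaining steps.
> 2. Let $\underline P$ be the entrywise minimum of the transition kernels in $\mathcal C_k$. Let $\underline w^\pi$ be the expected visits under this substochastic kernel.
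> 3. Each pair $z$ proposes $\pi_z\in\arg\max_\pi\underline w^\pi(z)/\epsilon_k(\pi)$ and bids $L(z)+\epsilon_k(\pi_z)$.
> 4. The pair $z$ with the lowest bid wins. Set $L(z)$ to its bid and play $\pi_z$ with certificate $\epsilon_k(\pi_z)$.

**Theorem 4 (Upper bound).** Algorithm 1 is $\delta$-valid. In every $M\in\mathcal M$, with probability at least $1-\delta$, for all $T$,
$$\sum_{k=1}^T\epsilon_k\ \le\ O\Big(SAD^4H^4\,\ln\frac{D\log_2(2HT)}{\delta}\Big)\,\mathsf C_M(T),$$
where $O(\cdot)$ hides an absolute constant.

The ratio between Theorems 4 and 1 involves no gaps or transition probabilities. For $\delta\le1/(5K)$ it is polynomial in $S,A,H,|\mathcal R|$, $\ln(1/\delta)$ and $\ln\ln T$.

The minimax guarantee can be kept as well. Run Algorithm 1 and ORLC on separate data, and give each episode to the one with the smaller certificate total. The combination is $2\delta$-valid, and its total is at most twice the better bound plus $H$.

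## 5. A Two-State Example

All five rates of Theorem 3 also occur in the stationary class with $S=A=H=2$. At $s_1$, action *stay* pays $1$ and remains there, while action *go* pays $0$ and moves to the absorbing state $s_2$. Appendix C.4 verifies the following rates.

| Variant | $\mathsf C_M(T)$ |
|---|---|
| The actions at $s_2$ have different means | $1$ |
| Both actions at $s_2$ pay $0$ | $(\ln T)^{1/2}$ |
| Both actions at $s_2$ pay a fair coin flip | $(\ln T)^{2/3}$ |
| *Go* remains at $s_1$ instead | $\ln T$ |
| Both actions at $s_1$ remain there and pay a fair coin flip | $\sqrt T$ |

The second variant separates certification at one threshold from mistake IPOC bounds, which cover all thresholds at once.

**Proposition 3.** Consider the second variant and fix $\delta\le1/10$.

1. For each small $\epsilon$, some $\delta$-valid algorithm issues only $O(\epsilon^{-1/2}\ln\ln(1/\epsilon))$ certificates above $\epsilon$, with probability $1-\delta$.
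2. For $q<1$, no $\delta$-valid algorithm issues only $O(\epsilon^{-q})$ certificates above $\epsilon$ for all $\epsilon$ jointly, with probability $1-\delta$.

## 6. Related Work

The closest work is Dann et al. (2019), whose certificate bounds are worst-case. So are the per-episode bounds of Liu et al. (2024). We know of no earlier characterization of cumulative certificates in individual MDPs.

Instance-dependent regret has been studied extensively (Graves and Lai, 1997; Simchowitz and Jamieson, 2019), including the effect of ties (Xu et al., 2021). Regret charges nothing for playing an optimal policy that cannot yet be certified. Instance-dependent PAC bounds (Wagenmaker et al., 2022; Al-Marjani et al., 2023) charge all episodes equally. Proposition 3 is related to the conflict between low regret and optimal identification found by Wagenmaker et al. Wang (2026) studies instance-optimal certification of policy improvement from logs. Our classification is in the spirit of the one for partial monitoring (Bartók et al., 2014).

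Several ingredients are borrowed. The function $G$ is a local Hellinger modulus in the style of Donoho and Liu (1991). The bidding rule adapts the BALANCE algorithm for server problems (Manasse et al., 1990); see also regret balancing (Abbasi-Yadkori et al., 2020). Removing rare transitions to estimate visits multiplicatively appears in Qiao et al. (2022). Worst-case gaps over a set of models were studied by Xu and Mannor (2009) and are hard to compute in general (see also Engelen et al., 2026).

## 7. Conclusion and Future Work

We have determined, up to $\ln\ln T$, how slowly valid optimality certificates can accumulate in each tabular MDP. The asymptotic rate depends on exact ties and zeros, including ties in states that no optimal policy visits. Theorems 1 and 4 are non-asymptotic and also cover near-ties.

Our results assume finitely many reward values. Algorithm 1 is not computationally efficient, and for constant $\delta$ the lower bound loses a factor exponential in the problem size. It remains open which exponents occur in the stationary class beyond those of Section 5, and what the classification is with side information.

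# Appendices

We will use that $\mathsf C_M(T)\ge\eta/2$. To see this, keep the transitions of $M$ and consider two reward functions. The first pays $1$ exactly for the first action, and the second pays $1$ exactly for the other actions. The two gaps of any policy sum to $H$. Until time $\eta/H$ we have $B=\mathcal M$, and hence $G\ge H/2$.

## A. Proof of the Lower Bound

### A.1 Change of measure

**Lemma 1.** Let $\mathbf n>0$. Stop an algorithm at a bounded stopping time at which $\mathbb E_MN_z\le2n_z$ for all $z$. Then there is an event $\mathcal E$ with $\mathbb P_M(\mathcal E^c)\le1/40$ such that
$$\mathbb P_M(F\cap\mathcal E)\le\tfrac{10}{9}\,\mathbb P_{M'}(F)$$
for every $M'\in B(\mathbf n)$ and every event $F$ of the stopped run.

*Proof.* Let $N_e$ count the observations of entry $e$. By optional stopping, $\mathbb E_MN_e$ and $\mathbb E_M(N_e-N_zp_e)^2$ are both at most $2n_zp_e$. Put $\gamma=240D$ and call $e$ *rare* if $n_zp_e<1/\gamma$. Let $\mathcal E$ be the event that no rare entry is observed and that, for all $e$,
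$$N_z\le\gamma n_z,\qquad (N_e-N_zp_e)^2\le\gamma n_zp_e .$$
Markov's inequality gives $\mathbb P_M(\mathcal E^c)\le6D/\gamma=1/40$.

Take $M'\in B(\mathbf n)$, so that $|p'_e-p_e|\le2\sqrt{\eta p_e/n_z}+\eta/n_z$. For a non-rare entry, $x_e=p'_e/p_e-1$ satisfies $|x_e|\le3\sqrt{\eta/(n_zp_e)}\le1/2$. Using $|\ln(1+x)|\le2|x|$ and $\ln(1+x)\ge x-x^2$, we get on $\mathcal E$
$$N_e\ln(1+x_e)\ \ge\ N_z(p'_e-p_e)-6\sqrt{\gamma\eta}-9\gamma\eta .$$
A rare entry contributes zero to the log-likelihood ratio, and it satisfies $N_z|p'_e-p_e|\le2\sqrt{\gamma\eta}+\gamma\eta$.

The terms $N_z(p'_e-p_e)$ sum to zero over all entries. So on $\mathcal E$ the log-likelihood ratio of $M'$ to $M$ is at least $-15D\sqrt{\gamma\eta}\ge-0.1$. The claim follows since $e^{-0.1}>9/10$. ∎

### A.2 Two alternatives suffice

We use the inequality of Brudnyi and Ganzburg (1973). Let $f$ be a polynomial of degree at most $H$ on a convex body $B\subset\mathbb R^d$, and let $E\subseteq B$ have relative volume $\lambda>0$. Then $\sup_B|f|\le(4d/\lambda)^H\sup_E|f|$.

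**Lemma 2.** For every $\mathbf n$ there are $M^+,M^-\in B(\mathbf n)$ such that for all $\pi$,
$$G(\pi,\mathbf n)\le\Delta_{M^-}(\pi)+4(4DK^2)^H\,\Delta_{M^+}(\pi).$$

*Proof.* Put $R=2(4DK^2)^H$ and $B=B(\mathbf n)$. Each difference $f=\rho(\pi)-\rho(\pi')$ is a polynomial of degree at most $H$ in the entries. By the inequality above, applied in the affine hull of $B$, the set where $|f|<\max_B|f|/R$ has relative volume less than $K^{-2}$. Choose $M^+$ outside all these sets.

Let $\pi_0$ be optimal in $M^+$ and put $d(\pi)=\max_B|\rho(\pi_0)-\rho(\pi)|$. Then $d(\pi)\le R\,\Delta_{M^+}(\pi)$. Let $M^-$ maximize the gap of $\pi_0$ over $B$. Then
$$G(\pi,\mathbf n)\le\Delta_{M^-}(\pi_0)+d(\pi)\le\Delta_{M^-}(\pi)+2d(\pi).\qquad∎$$

### A.3 Proof of Theorem 1

We construct nested boxes of visit counts and show that leaving each box has a price.

**Boxes.** Start with $n_0(z)=\eta/2$ for all $z$. Given $\mathbf n_j$, write $G_j=G(\cdot,\mathbf n_j)$. Stop, and set $J=j$, if $G_j(\pi)=0$ for some $\pi$ or if $\|\mathbf n_j\|_1>HT/2$. Otherwise put
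$$\lambda_j(z)=\max_\pi\frac{w^\pi(z)}{G_j(\pi)},\qquad c_j=\min_{z:\lambda_j(z)>0}\frac{n_j(z)}{\lambda_j(z)},\qquad \mathbf n_{j+1}=\mathbf n_j+c_j\lambda_j .$$
Then $\mathbf n_{j+1}\le2\mathbf n_j$, with equality in some coordinate, so $J$ is finite. Let $W=\sum_{j<J}c_j$.

**A schedule of cost at most $4SAW$.** In stage $j<J$, for each reachable $z$, run the maximizer $\pi$ in $\lambda_j(z)$ for time $4c_j/G_j(\pi)$. Before stage $j$ the counts are at least $4(\mathbf n_j-\mathbf n_0)$. For each $z$, either this is at least $n_j(z)$, or $n_j(z)\le\eta$ and the constraints on $z$ in $B(\mathbf n_j)$ are vacuous. Hence stage $j$ costs at most $4SAc_j$.

After the last stage, either a policy of zero cost is available, or the elapsed time is at least $4(HT/2-1/4)/H\ge T$. Therefore
$$\mathsf C_M(T)\le4SAW.\tag{1}$$

**The price of leaving a box.** For the given algorithm, let $\mathbf x(t)=\int_0^tw^{\pi_{\lceil r\rceil}}dr$. Let $\tau_j$ be the first time at which $x_z(t)=n_j(z)$ for some $z$. Since $\|\mathbf x(t)\|_1=Ht$, we have $\tau_{j+1}\le T$ for $j<J$. Define
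$$V_j=\{\epsilon_k\ge G_j(\pi_k)/\Lambda\ \text{ for all }k\le\lceil\tau_{j+1}\rceil\}.$$

Stop the algorithm after its announcement for episode $\lceil\tau_{j+1}\rceil$, before that episode is executed. The expected counts are then at most $\mathbf n_{j+1}\le2\mathbf n_j$, so Lemma 1 applies.

If $\delta\le1/(5K)$, choose as alternatives one maximizer in $G_j(\pi)$ for each of the $K$ policies. If $\delta\le1/10$, choose the two alternatives of Lemma 2. In both cases, failure of $V_j$ means that some announced certificate is invalid in one of the alternatives. Thus
$$\mathbb P_M(V_j^c)\le\tfrac1{40}+\tfrac{10}9\cdot\tfrac15<\tfrac14 .$$

Let $z$ be a coordinate that reaches the boundary at $\tau_{j+1}$. It is reachable, so $\lambda_j(z)>0$. Between $\tau_j$ and $\tau_{j+1}$ it increases by at least $c_j\lambda_j(z)$. On $V_j$, its rate of increase in episode $k$ is at most $\lambda_j(z)G_j(\pi_k)\le\lambda_j(z)\Lambda\epsilon_k$. Hence, on $V_j$,
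$$\int_{\tau_j}^{\tau_{j+1}}\epsilon_{\lceil t\rceil}\,dt\ge c_j/\Lambda .$$

By Markov's inequality, $\sum_jc_j\mathbf 1\{V_j^c\}\le W/2$ with probability at least $1/2$. In that event $\sum_{k\le T}\epsilon_k\ge W/(2\Lambda)$, and (1) completes the proof. ∎

## B. Theoretical Analysis of Algorithm 1

### B.1 Failure event and admissibility

Let $\mathbf x_k=\sum_{i<k}w^{\pi_i}$ and $\beta=10H\iota(HT)$.

**Lemma 3.** With probability at least $1-\delta$, for all $k\le T<\infty$, we have $M\in\mathcal C_k$ and
$$(x_k(z)+H)(\sqrt{p'_e}-\sqrt{p_e})^2\le\beta\qquad\text{for all }M'\in\mathcal C_k\text{ and all }e.\tag{2}$$

*Proof.* For Bernoulli averages, the maximal Chernoff bound states that
$$\mathbb P\big(\exists n\ge2^j:\ \mathrm{kl}(\hat p_n,p)>y/2^j\big)\le2e^{-y}.$$
Take $y=\ln(8D(j+1)^2/\delta)$ and use $(\sqrt{\hat p}-\sqrt p)^2\le\mathrm{kl}(\hat p,p)$. A union bound over entries and $j\ge0$ shows that $M\in\mathcal C_k$ for all $k$, except with probability $\delta/2$.

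Any $X\in[0,H]$ satisfies $\mathbb Ee^{-X/H}\le e^{-\mathbb EX/(2H)}$. By Ville's inequality, $x_k(z)\le2N_z+2H\ln(2D/\delta)$ for all $k$ and $z$, except with probability $\delta/2$. On both events, the triangle inequality bounds the left side of (2) by $8\iota(HT)+2H\ln(2D/\delta)+H\le\beta$. ∎

We work on this event from now on. All certificates are then valid, and $\underline w^\pi\le w^\pi$.

### B.2 The comparison schedule

Fix $T$, and put $\theta=\eta/(4DH)$ and $\kappa=16H^2\beta/\theta$. Cut a nearly optimal schedule into pieces $i=1,\dots,I$ with policies $\sigma_i$ and lengths $t_i\le\theta/H$. Let $\mathbf n_i$ be its counts before piece $i$, and let $g_i=G(\sigma_i,\mathbf n_i)$. The integrand in Definition 1 is piecewise monotone, so short enough pieces give
$$\sum_it_ig_i\le2\,\mathsf C_M(T).$$

Define trimmed counts recursively from $\tilde{\mathbf n}_1=0$. A transition $e$ is *frequent* in piece $i$ if $\tilde n_i(z)p_e\ge\theta$. Let $\tilde w_i$ be the expected visits of $\sigma_i$ when the trajectory is killed at its first infrequent transition. Set $\tilde{\mathbf n}_{i+1}=\tilde{\mathbf n}_i+t_i\tilde w_i$.

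The killing probability in piece $i$ is at most the sum of $\tilde w_i(z)p_e$ over infrequent $e$. For a fixed $e$, the sum of $t_i\tilde w_i(z)p_e$ over the pieces where it is infrequent is at most $2\theta$. Killing removes at most $H$ visits, so
$$n_i(z)\le\tilde n_i(z)+2\theta DH=\tilde n_i(z)+\eta/2.\tag{3}$$

**Lemma 4.** Suppose bidding takes place in episode $k\le T$ and $\mathbf x_k+H\ge\kappa\tilde{\mathbf n}_i$ coordinatewise, where $i\le I$. Then $g_i>0$, and every proposal satisfies
$$w^{\pi_z}(z)\ \ge\ \epsilon_k(\pi_z)\,\frac{\tilde w_i(z)}{2g_i}.$$

*Proof.* By (2), every $M'\in\mathcal C_k$ has $\tilde n_i(z)(\sqrt{p'_e}-\sqrt{p_e})^2\le\theta/(16H^2)$. With (3) this gives $\mathcal C_k\subseteq B(\mathbf n_i)$, so $0<\epsilon_k(\sigma_i)\le g_i$.

For frequent $e$, the same bound gives $p'_e\ge(1-\frac1{2H})p_e$. Hence $\underline w^{\sigma_i}\ge\tilde w_i/2$. The claim follows because $\pi_z$ maximizes $\underline w^\pi(z)/\epsilon_k(\pi)$. ∎

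### B.3 Proof of Theorem 4

Let $\ell_i=2\kappa\sum_{j<i}t_jg_j$. We prove the following by induction on $i\le I+1$:

> If the winning bid of an episode $k\le T$ is at least $\ell_i$, then $\mathbf x_k+H\ge\kappa\tilde{\mathbf n}_i$.

The case $i=1$ is trivial. Assume the statement up to $i$, and let episode $k$ have winning bid at least $\ell_{i+1}$. Lemma 4 gives $g_j>0$ for all $j\le i$.

Fix $z$. To each earlier episode won by $z$, and to its current proposal, associate the interval from its account before that episode to its bid. These intervals are disjoint and cover $(0,\ell_{i+1}]$. The length of each is the certificate of the corresponding policy.

If such an interval meets $(\ell_j,\ell_{j+1}]$ with $j\le i$, then the winning bid of its episode is at least $\ell_j$. By induction and Lemma 4, its policy yields at least $\tilde w_j(z)/(2g_j)$ expected visits to $z$ per unit length. The current proposal accounts for at most $H$ visits. Therefore
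$$x_k(z)+H\ \ge\ \sum_{j\le i}(\ell_{j+1}-\ell_j)\frac{\tilde w_j(z)}{2g_j}=\kappa\,\tilde n_{i+1}(z),$$
which completes the induction.

By (3), $\|\tilde{\mathbf n}_{I+1}\|_1\ge HT/2$. A winning bid of at least $\ell_{I+1}$ would thus imply $HT+SAH\ge\kappa HT/2$, which is false since $\kappa>4SA$. So every account stays below $\ell_{I+1}\le4\kappa\,\mathsf C_M(T)$. The certificates sum to the total of the $SA$ accounts, and $\kappa=O(D^4H^4\iota(HT))$. ∎

## C. Growth of the Certificate Complexity

In this section $c,C>0$ depend on $M$ and may change from line to line.

### C.1 Local expansion of the gaps

For a distribution $p$ and $0\le t\le1/2$, define
$$U(p,t)=\Big\{p+t\xi+t^2(\tilde p-p):\ |\xi_e|\le p_e,\ \textstyle\sum_e\xi_e=0,\ \tilde p\text{ any distribution on the allowed outcomes}\Big\}.$$
We call $\xi$ the *tilt* and $\tilde p$ the *contamination*.

**Lemma 5.** With $d(p,p')=\max_e|\sqrt{p'_e}-\sqrt{p_e}|$, we have
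$$\{p':d(p,p')\le ct\}\subseteq U(p,t)\subseteq\{p':d(p,p')\le Ct\}.$$

*Proof.* A member of $U(p,t)$ differs from $p$ by at most $2t$ on the support of $p$, and by at most $t^2$ off it. This gives the second inclusion.

For the first, let $q$ be the restriction of $p'$ to the zeros of $p$. Its mass is $\mu\le Dc^2t^2$. Take $\tilde p=q/t^2+(1-\mu/t^2)p$ and $t\xi=p'-q-(1-\mu)p$. Then $\xi$ sums to zero and vanishes off the support. On the support, $|t\xi_e|\le2ct+\mu\le tp_e$ for small $c$. ∎

Let $\Pi^\star$ be the set of optimal policies, $Z^\star$ the on-path pairs, and $Z^\circ$ the other reachable pairs. Let $\mathcal B(u,v)$ consist of the MDPs whose distributions lie in $U(\cdot,u)$ on $Z^\star$, lie in $U(\cdot,v)$ on $Z^\circ$, and are arbitrary elsewhere. Put $\Gamma(\pi;u,v)=\max_{M'\in\mathcal B(u,v)}\Delta_{M'}(\pi)$. For the counts $\mathbf n$ of a schedule, Lemma 5 gives
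$$G(\pi,\mathbf n)\ge\Gamma(\pi;c/\sqrt a,c/\sqrt b)\quad\text{if }\mathbf n\le a\text{ on }Z^\star,\ \mathbf n\le b\text{ on }Z^\circ,\ \text{and }a,b\ge1,\tag{4}$$
$$G(\pi,\mathbf n)\le\Gamma(\pi;C/\sqrt a,C/\sqrt b)\quad\text{if }\mathbf n\ge a\text{ on }Z^\star,\ \mathbf n\ge b\text{ on }Z^\circ,\ \text{and }a,b\text{ are large}.\tag{5}$$

All reachable pairs change by $O(u+v)$ within $\mathcal B(u,v)$. Coupling trajectories with those in $M$ shows that all returns do too. So for small $u,v$, only policies in $\Pi^\star$ can be optimal in $\mathcal B(u,v)$. Every other policy costs at least its true gap, which is a positive constant.

Describe $M'\in\mathcal B(u,v)$ by the tilts $\xi$ and contaminations $\tilde p$ on $Z^\star$, and by the remaining parameters $y$, which range over a set $Y(v)$. Returns are polynomials in these variables. For $\pi\in\Pi^\star$, uniformly,
$$\rho_{M'}(\pi)=\rho_M^\star+u\,a_\pi(\xi)+u^2\,b_\pi(\xi,\tilde p,y)+O(u^3).\tag{6}$$
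Here $a_\pi$ is linear. It does not depend on $y$, because without contamination $\pi$ never leaves $Z^\star$.

### C.2 Proof of Theorem 2

The *cycling schedule* first runs every policy for a large constant time, and then cycles through $\Pi^\star$ in unit steps. At time $t$ of the cycling phase, its counts are at least $ct$ on $Z^\star$.

**Case I: the forms $a_\pi$, $\pi\in\Pi^\star$, are not all equal.** The set of tilts is symmetric. So for each $\pi\in\Pi^\star$ there are $\pi'$ and $\xi$ with $a_{\pi'}(\xi)>a_\pi(\xi)$. Hence $\Gamma(\pi;u,v)=\Theta(u)$.

By (4), every schedule pays at rate at least $c/\sqrt t$ at times $t\ge1$. By (5), the cycling schedule pays at rate at most $C/\sqrt t$. Thus $\mathsf C_M(T)=\Theta(\sqrt T)$.

**Case II: the forms are all equal.** By (6), for $\pi\in\Pi^\star$,
$$\Gamma(\pi;u,v)=u^2\psi_\pi(v)+O(u^3),\qquad \psi_\pi(v)=\max_{\pi'\in\Pi^\star}\ \max_{\xi,\,\tilde p,\,y\in Y(v)}(b_{\pi'}-b_\pi).\tag{7}$$
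The function $\psi_\pi$ is nonnegative and bounded, and it is semialgebraic by the Tarski–Seidenberg theorem. By its Puiseux expansion, such a function either vanishes near $0$ or is $\Theta(v^{\nu_\pi})$ as $v\downarrow0$ for a rational $\nu_\pi\ge0$ (Bochnak et al., 1998). Put $\nu_\pi=\infty$ in the first case. Let $\nu=\max_\pi\nu_\pi$, attained at $\pi_0$. We claim that
$$\mathsf C_M(T)=\Theta\big((\ln T)^{2/(\nu+2)}\big),\tag{8}$$
where $\nu=\infty$ means $\Theta(1)$.

*Lower bound.* Let $\nu<\infty$ and consider a schedule of cost $X\ge\eta/2$. It runs suboptimal policies for time at most $CX$, so its counts on $Z^\circ$ are at most $CX$. By (4) and (7),
$$X\ge\int_1^T\big(cX^{-\nu/2}t^{-1}-Ct^{-3/2}\big)dt\ge cX^{-\nu/2}\ln T-C .$$
Hence $X^{1+\nu/2}\ge c\ln T$.

*Upper bound.* If $\nu=0$, the cycling schedule costs $O(\ln T)$ by (5) and (7). For $\nu>0$ we first show that
$$\text{if two optimal policies have different }w^\pi\text{, then }\nu=0.\tag{9}$$
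Every $w^\pi$ has total mass $H$. So under the hypothesis, each $\pi\in\Pi^\star$ has $w^{\pi'}(z)>w^\pi(z)$ for some $\pi'\in\Pi^\star$ and some $z$. Contaminate the reward of $z$ with $1$ and all other on-path rewards with $0$, and change nothing else. Then $b_{\pi'}-b_\pi=w^{\pi'}(z)-w^\pi(z)>0$, which proves (9).

So when $\nu>0$, the policy $\pi_0$ visits all of $Z^\star$. Run every policy for time $n$, and then run $\pi_0$. By (5) and (7), this costs at most
$$Cn+C\psi_{\pi_0}(C/\sqrt n)\ln T+C .$$
Take $n=(\ln T)^{2/(\nu+2)}$, or a large constant if $\nu=\infty$. This proves (8). ∎

### C.3 Proof of Theorem 3

For a pair $z$, let
$$\phi_z(\xi)=\sum_r\xi_{z,r}\,r+\sum_{s'}\xi_{z,s'}V^\star(s'),$$
where the second sum is absent in the last layer. This form is nonzero on the allowed tilts exactly when $z$ is noisy. Differentiating the Bellman equations gives $a_\pi=\sum_zw^\pi(z)\phi_z$. Since the tilts of different pairs vary independently, the first row is exactly Case I.

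Now assume Case II. An on-path tie gives $\nu=0$ by (9). Otherwise, all optimal policies visit the same states and agree on them.

In $M'$, two optimal policies then act identically until they first reach an off-path state. That state is $s$ with probability $u^2\mu_s+O(u^3)$, where $\mu_s=\sum_zw^\pi(z)\tilde p_z(s)$. We have $\sum_s\mu_s\le H$. For any one off-path $s$, we can make $\mu_s=1$ and all other $\mu_{s'}$ zero, by contaminating the preceding layer toward $s$.

Write $V_y$ for values when only the parameters $y$ are changed. It follows that $\chi_\pi\le\psi_\pi\le H\chi_\pi$, where
$$\chi_\pi(v)=\max_{s\text{ off-path}}\ \max_{\pi'\in\Pi^\star,\ y\in Y(v)}\big(V_y^{\pi'}(s)-V_y^\pi(s)\big)$$
and an empty maximum is zero.

If some state $s$ is unreachable, give all its actions the same transitions. Give reward $0$ to $\pi(s)$ and reward $1$ to another action. Then $\chi_\pi\ge1$ for every $\pi$, so $\nu=0$. This completes the second row.

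Assume now that all states are reachable. Call a policy *greedy* if it is optimal from every state. A non-greedy $\pi\in\Pi^\star$ has $\chi_\pi\ge c$, so $\nu$ is determined by the greedy policies. For small $v$, only policies $\pi'$ that are optimal from $s$ matter in the maximum. Such a policy has the same visit probabilities $w_s^{\pi'}$ from $s$ as some greedy policy, and
$$V_y^{\pi'}(s)=V^\star(s)+v\sum_{z\in Z^\circ}w_s^{\pi'}(z)\phi_z(\xi)+O(v^2),$$
where $\xi$ now denotes the tilts on $Z^\circ$.

- If a noisy off-path pair is contested from some state, that state is off-path. Tilting the pair in the appropriate direction gives $\chi_\pi=\Theta(v)$ for every greedy $\pi$. So $\nu=1$.
- Otherwise $\chi_\pi=O(v^2)$. If some state $s$ is tied, contaminate $\pi(s)$ with reward $0$ and another optimal action with reward $1$, using the same successor contamination for both. Their values then differ by exactly $v^2$. So $\nu=2$.
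- If no state is tied, the unique greedy policy remains optimal from every state for small $v$. So $\nu=\infty$.

Formula (8) gives the last three rows. ∎

### C.4 The examples and Proposition 1

Consider the first four variants of Section 5. For small $u,v$, *stay* remains uniquely optimal at $s_1$ in both steps. The gap of a policy in $\Pi^\star$ is therefore its probability of entering $s_2$ times its reward shortfall there.

The largest entry probability is $u^2$. The best policy's largest shortfall is $0$, $\Theta(v^2)$, $\Theta(v)$ and $1$ in the four variants. So $\nu=\infty,2,1,0$, respectively. The fifth variant is in Case I.

For Proposition 1, the case $j=2$ is now covered. For $m\ge1$, take states $s_1,\dots,s_{m+1},\bot$ and horizon $H=m+1$.

- At $s_i$ with $i\le m$, both actions have $\mathcal N=\{\bot,s_{i+1}\}$. *Stop* pays $1$ and leads to $\bot$. *Go* pays $0$ and leads to $s_{i+1}$.
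- At $\bot$ and $s_{m+1}$, $\mathcal N=\{\bot\}$. The two actions at $\bot$ pay $1$ and $0$.
- The two actions at $s_{m+1}$ either both pay a fair coin flip or both pay $0$.

In $\mathcal B(u,v)$, the policy that always stops and takes the paying action at $\bot$ can be wrong only at $s_{m+1}$. It gets there with probability at most $u^2v^{2(m-1)}$.

Conversely, if every *stop* is contaminated toward the next state, then every policy gets there with at least that probability. The largest shortfall at $s_{m+1}$ is $\Theta(v)$ or $\Theta(v^2)$, depending on the rewards. Hence $\nu=2m-1$ or $\nu=2m$, and (8) gives every $j\ge3$. ∎

### C.5 Proof of Proposition 2

Put $d_k=c/\sqrt k$ if some $a_\pi$ is nonzero, and $d_k=c/k$ otherwise. A non-constant on-path reward puts us in the first case.

There is an $M_k\in B(Hk\mathbf 1)$ with $|\rho^\star_{M_k}-\rho^\star_M|\ge d_k$. In the first case, use a tilt with $a_\pi(\xi)>0$. In the second, contaminate all rewards with $0$ or all rewards with $1$, whichever changes $\rho^\star$ more.

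Valid certificates place the optimal return in $[\inf\mathcal I_k,\ \sup\mathcal I_k+\epsilon_k]$, an interval of length at most $2\epsilon_k$. By Lemma 1, it contains both $\rho^\star_M$ and $\rho^\star_{M_k}$ with probability at least $1-\delta-\frac{10}9\delta-\frac1{40}\ge\frac34$ in $M$. In that event $\epsilon_k\ge d_k/2$. Markov's inequality, as in Appendix A.3, gives $\sum_{k\le T}\epsilon_k\ge\frac14\sum_{k\le T}d_k$ with probability at least $1/2$.

For the upper bound, run Algorithm 1 with the interval $[\min_{\mathcal C_k}\rho(\pi),\ \max_{\mathcal C_k}\rho^\star]$, using its length as $\epsilon_k(\pi)$. Define $G$ in the same way from $B(\mathbf n)$. Appendix B applies unchanged, since it uses only that these costs are monotone in the set of models. By (6), an optimal policy costs $O(u)$, and it costs $O(u^2)$ if all $a_\pi$ vanish. The cycling schedule therefore costs $O(\sum_{k\le T}d_k)$. ∎

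### C.6 Proof of Proposition 3

**Part 1.** Play every policy $n$ times with certificate $H$. Then freeze the confidence set and always play the policy with the smallest certificate. By (2) and Lemma 5, the frozen set lies in $\mathcal B(u,u)$ with $u^2=O(\ln\ln n/n)$. By Appendix C.4, the certificate is $O(u^4)$. This is at most $\epsilon$ for some $n=O(\epsilon^{-1/2}\ln\ln(1/\epsilon))$.

**Part 2.** Capping certificates at $H$ preserves validity. A bound $O(\epsilon^{-q})$ with $q<1$ would then give
$$\sum_{k=1}^\infty\epsilon_k=\int_0^H\#\{k:\epsilon_k>\epsilon\}\,d\epsilon=O(1)$$
with probability $1-\delta$. This contradicts Theorem 1, because $\mathsf C_M(T)=\Theta(\sqrt{\ln T})$. ∎
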